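\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\pe}{p_{\mathrm{err}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{\textbf{The memory cost of symmetric distinguishability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The resource theory of symmetric distinguishability is reversible because $n$ copies of one of two quantum states can be concentrated into a bit whose error decays with the quantum Chernoff exponent. We ask how much memory this takes when the copies arrive one at a time and everything kept between arrivals, classical or quantum, must fit in dimension $D$. For two distinct finite-dimensional states with equal supports, we prove that the least error probability is $\exp(-\Theta(\sqrt{nD}))$ for $C\log n\le D\le n$, with constants depending on the source. The converse holds for all $n$ and $D$ and is controlled by the Thompson metric. In particular, the error exponent is zero if $D=o(n)$. In the other direction, for every finite-dimensional pair, we attain the full quantum Chernoff exponent whenever $D/n\to\infty$, using a counter whose positions are non-orthogonal vectors. For equal supports, reversibility therefore sets in at $\log_2n$ qubits of memory. For arbitrary supports we determine the exponent when $2\le D=o(\sqrt n)$, and we show that this formula can fail at $D=O(\sqrt n)$.
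\end{abstract}

\tableofcontents

\section{Introduction}

Evidence usually arrives in pieces, and whoever collects it has to keep it somewhere. The quantum Chernoff theorem \cite{ACM07,NS09} says how well two states can be told apart from $n$ copies when storage is free. Salzmann, Datta, Gour, Wang and Wilde \cite{SDGWW21} built on it a resource theory of symmetric distinguishability (SD). They showed that sources are reversibly interconvertible at the ratio of their Chernoff divergences, and that the exact cost of a source is given by the Thompson metric.

The currency of that theory, the golden unit, is a single noisy bit, and it can hold any amount of SD. This suggests that a small device might collect SD from a stream, much as a battery is charged. In this paper we determine how large the device must be. The Thompson metric limits how fast a small memory can be charged, and the Chernoff divergence takes over once the memory passes a threshold.

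\subsection{Overview of distillation with limited memory}

A source $(p,\rho_0,\rho_1)$ emits $\rho_0^{\otimes n}$ with probability $p$ and $\rho_1^{\otimes n}$ otherwise. Throughout, $0<p<1$, the states act on $\mathbb C^d$, and they are distinct and not orthogonal. Logarithms are natural. We put
\[
Q_s(\rho_0,\rho_1)=\Tr\rho_0^s\rho_1^{1-s},\qquad
\xi=\max_{s\in[0,1]}(-\log Q_s),\qquad
\xi_\partial=\max_{s\in\{0,1\}}(-\log Q_s),
\]
where $\rho^0$ is the support projection. Thus $\xi$ is the Chernoff divergence, and $\xi_\partial=0$ exactly when the supports are equal. In that case we also put
\[
\delta=\sqrt{D_{\max}(\rho_0\|\rho_1)\,D_{\max}(\rho_1\|\rho_0)},\qquad
D_{\max}(\rho\|\sigma)=\min\{\lambda:\rho\le e^\lambda\sigma\}.
\]
The Thompson metric is the larger of the two max-relative entropies, so it bounds $\delta$.

A machine of width $D$ reads the copies one by one and keeps only a $D$-dimensional system between them. Its operations are arbitrary and may depend on time. Classical records count towards $D$, unlike in models that charge only for coherent storage, such as that of \cite{AS26}. We write $\SD_{n,D}=-\log(2\pe)$, where $\pe$ is the least error probability of such a machine.

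Blume-Kohout, Croke and Zwolak \cite{BCZ13} showed that one qubit of memory is optimal for two pure states. For mixed states they used the Schur transform, with $O(d^2\log n)$ qubits, and suggested that logarithmically many qubits are necessary for optimal accuracy. Their heuristic was that a count must be stored exactly. It says nothing about the error exponent, and a qubit can store an approximate count in an angle \cite{AD11}.

Classically, Hellman and Cover \cite{HC70} found the limiting error of time-invariant machines, and Cover \cite{Cov69} showed that time-dependent machines of constant size can have vanishing error; see the survey \cite{BOS24}. Work on the coin problem \cite{BV10,BGZ21} mainly concerns constant error and vanishing bias. Here the states are fixed, the memory is quantum, and the question is how fast the error decays.

\subsection{Main results}

\begin{itemize}
\item For equal supports, the two error probabilities of a machine of width $D$, if $\alpha+\beta<1$, obey
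\[
\log\frac{1-\alpha}{\beta}\,\log\frac{1-\beta}{\alpha}\le nD\,\delta^2
\]
(Theorem~\ref{thm:product}). The right-hand side cannot be reduced by a universal constant factor.
\item For equal supports, $\SD_{n,D}=\Theta(\sqrt{nD})$ when $C\log n\le D\le n$. Up to powers of $\log n$, this holds for all $8\le D\le n$ (Theorem~\ref{thm:sqrt}).
\item For every source, $\SD_{n,D}/n\to\xi$ when $D/n\to\infty$ (Theorem~\ref{thm:linear}).
\item For every source, $\SD_{n,D}/n\to\xi_\partial$ when $2\le D=o(\sqrt n)$. For commuting states this extends to $D=o(n)$ (Theorem~\ref{thm:supports}). Some non-commuting sources exceed $\xi_\partial$ with $D=O(\sqrt n)$ (Proposition~\ref{prop:example}).
\end{itemize}
For equal supports, $\log_2n-\omega(1)$ qubits thus give exponent zero, and $\log_2n+\omega(1)$ qubits give the full Chernoff exponent, for every fixed $d$. This proves the lower bound suggested in \cite{BCZ13} in a strong form. The same threshold governs conversions between sources (Corollary~\ref{cor:convert}).

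The closest precedent we know for the first inequality is due to Moore and Shannon \cite{MS56}: the size of a relay network bounds the product of the logarithms of its two failure probabilities. Our machines for small $D$ use their series-parallel amplification. We are not aware of the square-root law even for classical memories.

Section~\ref{sec:ingredients} collects the tools. Sections~\ref{sec:sub} and~\ref{sec:lin} treat sublinear and linear memory. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:convert} treats conversions.

\section{Some key ingredients}\label{sec:ingredients}

\subsection{Machines and distillable SD}

\begin{definition}
A \emph{machine of width $D$} on $n$ copies is a sequence of channels from $\cM_{k-1}\otimes\mathbb C^d$ to $\cM_k$, for $k=1,\dots,n$, with $\cM_0=\mathbb C$ and $\dim\cM_k\le D$. A binary measurement of $\cM_n$ then gives a guess, which is wrong with probability $\alpha$ under $\rho_0$ and $\beta$ under $\rho_1$. We define
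\[
\SD_{n,D}=-\log\big(2\min\{p\alpha+(1-p)\beta\}\big),
\]
where the minimum is over all such machines and measurements.
\end{definition}

The one-shot exact distillable SD of a source under conditional doubly stochastic maps is $-\log(2\pe)$ \cite{SDGWW21}. So $\SD_{n,D}$ is the largest amount that can be distilled from the final memory. We use the Chernoff theorem $-n^{-1}\log\pe(p,\rho_0^{\otimes n},\rho_1^{\otimes n})\to\xi$ \cite{ACM07,NS09}, and the bound \cite{ACM07}
\begin{equation}\label{eq:aud}
\pe(p,\mu_0,\mu_1)\le Q_s(\mu_0,\mu_1),\qquad 0\le s\le1.
\end{equation}

\subsection{Two lists attached to a pair of states}

Let $\mu_0,\mu_1$ be states in dimension $D$. We attach to them two lists of pairs $(p_i,q_i)$, always omitting entries with $p_iq_i=0$. For either list we set
\[
h(t)=\sum_i\frac{tp_iq_i}{p_i+tq_i}=\sum_ip_i\,g(tq_i/p_i),\qquad g(t)=\frac t{1+t},\quad t>0 .
\]

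The \emph{short list} is Matsumoto's reverse test \cite{Mat18}. Simultaneous diagonalization by congruence gives linearly independent unit vectors with $\mu_0=\sum_ip_i\kb{\phi_i}$ and $\mu_1=\sum_iq_i\kb{\phi_i}$. This list has at most $D$ entries. Here $h(t)=\Tr[\mu_0:t\mu_1]$, where $X:Y=(X^{-1}+Y^{-1})^{-1}$ is the parallel sum, extended to singular operators by limits from above. Every positive map satisfies $\Lambda(X:Y)\le\Lambda(X):\Lambda(Y)$ \cite{And79}.

The \emph{long list} is that of Nussbaum and Szko{\l}a \cite{NS09}. If $\mu_0=\sum_ir_i\kb{e_i}$ and $\mu_1=\sum_jr'_j\kb{f_j}$ are spectral decompositions, its entries are $|\langle e_i|f_j\rangle|^2(r_i,r'_j)$. There are at most $D^2$ of them. Minimizing entry by entry gives
\[
h(t)=\min_Z\big\{\Tr\mu_0(I-Z)(I-Z)^\dagger+t\Tr\mu_1Z^\dagger Z\big\}.
\]
By the Schwarz inequality for the adjoint of a channel, this minimum cannot decrease under the channel \cite{Pet86}.

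Both lists therefore have the following properties.
\begin{enumerate}
\item[(L1)] Applying a channel to both states does not decrease $h(t)$.
\item[(L2)] The products $(p_ip'_j,q_iq'_j)$ form a list for the tensor product of two pairs.
\item[(L3)] For commuting states, the pairs of joint eigenvalues form a list.
\end{enumerate}

\subsection{Triangular factors}

For $X>0$, fix an orthonormal eigenbasis with non-increasing eigenvalues. Call an operator \emph{$X$-triangular} if it is lower triangular in that basis. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms.

\begin{lemma}\label{lem:tri}
Let $X,Y>0$. If $A$ is $X$-triangular, then $\|X^aAX^{-a}\|\le\|A\|$ for $a\ge0$. Suppose that $S$ is Hermitian, that $\|S-I\|\le\frac12$, and that $S=AA^\dagger=BB^\dagger$ are its $X$- and $Y$-triangular Cholesky factorizations. Then $\|A\|^2,\|B\|^2\le\frac32$, and for every $Z$,
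\begin{equation}\label{eq:tri}
\|X^{1/2}A^{-1}ZB^{-\dagger}Y^{1/2}\|_2\le2\,\|X^{1/2}ZY^{1/2}\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
By triangularity, the entire function $z\mapsto X^zAX^{-z}$ is bounded for $\operatorname{Re}z\ge0$. Its norm on the imaginary axis is $\|A\|$, so the Phragm\'en--Lindel\"of principle gives the first claim. For \eqref{eq:tri}, apply it to $A^{-1}$ and $B^{-1}$, which are triangular and have norm at most $\sqrt2$.
\end{proof}

\section{SD-distillation with sublinear memory}\label{sec:sub}

\subsection{The square-root law}

\begin{theorem}[Product bound]\label{thm:product}
Let $\rho_0,\rho_1$ have equal supports. Every machine of width $D$ on $n$ copies with $\alpha+\beta<1$ has $\alpha,\beta>0$ and
\begin{equation}\label{eq:product}
\log\frac{1-\alpha}{\beta}\,\log\frac{1-\beta}{\alpha}\le nD\,\delta^2 .
\end{equation}
\end{theorem}

\begin{theorem}[Square-root law]\label{thm:sqrt}
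Let $\rho_0,\rho_1$ have equal supports. For all $n$ and $D$,
\[
\SD_{n,D}\le\delta\sqrt{nD}-\log\min\{p,1-p\}.
\]
There are $c,C>0$, depending on the source, such that for all large $n$,
\[
\SD_{n,D}\ge c\sqrt{nD}\quad\text{if }C\log n\le D\le n,\qquad
\SD_{n,D}\ge\frac{\sqrt{nD}}{(\log n)^C}\quad\text{if }8\le D\le n .
\]
Single-copy measurements and a classical memory suffice for both lower bounds.
\end{theorem}

\begin{theorem}[Arbitrary supports]\label{thm:supports}
For every source there is a constant $C$ such that, for all $n$ and all $D\ge2$,
\[
n\xi_\partial-\log2\le\SD_{n,D}\le n\xi_\partial+CD\sqrt n .
\]
If $\rho_0$ and $\rho_1$ commute, $CD\sqrt n$ can be replaced by $C\sqrt{nD}$.
\end{theorem}

\subsection{An area bound}

All three converses rest on one observation. Plot $\log h$ against $\log t$ for the two states of the memory. Apart from a translation, a new copy lowers this graph appreciably only near the points $t=p_i/q_i$, and it removes a bounded area near each of them.

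Fix one of the two kinds of list, and suppose that the list of the source is non-empty. Let $h_\rho$ be its function, and let $a$ and $b$ be the sums of its first and second coordinates. Put
\[
\varphi(t)=\log\frac{a\,g(tb/a)}{h_\rho(t)},\qquad\Phi=\int_0^\infty\varphi(t)\,\frac{dt}t .
\]
Concavity of $g$ gives $\varphi\ge0$. Also $\varphi(t)=O(\min\{t,1/t\})$, so $\Phi<\infty$.

\begin{lemma}\label{lem:area}
Suppose that the lists of all the memory pairs have at most $N$ entries. Let $h_{\rm out}$ be the function of the output distributions $(1-\alpha,\alpha)$ and $(\beta,1-\beta)$. Then
\[
\int_0^\infty\log^+\frac{a^n\,g(tb^n/a^n)}{h_{\rm out}(t)}\,\frac{dt}t\le nN\Phi .
\]
\end{lemma}

\begin{proof}
Let $h_k$ be the function of the memory after $k$ copies, so that $h_0=g$. Let $(p_i,q_i)$ be the list after $k-1$ copies. By (L1), (L2) and $\varphi\ge0$,
\[h_k(t)\ge\sum_ip_i\,h_\rho(tq_i/p_i)\ge a\,h_{k-1}(tb/a)\,\exp\Big(-\sum_i\varphi(tq_i/p_i)\Big).
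\]
Iterating gives $h_{\rm out}(t)\ge h_n(t)\ge a^ng(tb^n/a^n)e^{-\psi(t)}$. Here $\psi$ is a sum of at most $nN$ functions $t\mapsto\varphi(\lambda t)$, each of which has integral $\Phi$ against $dt/t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product} --- Product bound}

Use the short list, so that $N=D$ and $a=b=1$. Channels preserve equality of supports, which gives $\alpha,\beta>0$. Put $x=\log\frac{1-\alpha}\beta$ and $y=\log\frac{1-\beta}\alpha$. Adding the two terms of $h_{\rm out}$ gives
\[
\frac{g(t)}{h_{\rm out}(t)}=\frac{(t+e^x)(t+e^{-y})}{(t+1)(t+e^{x-y})}.
\]
The integral of the logarithm against $dt/t$ vanishes at $x=0$, and its derivative in $x$ is
\[
\int_0^\infty\frac{e^x-e^{x-y}}{(t+e^x)(t+e^{x-y})}\,dt=y .
\]
The integral is therefore $xy$, and Lemma~\ref{lem:area} gives $xy\le nD\Phi$.

It remains to show $\Phi\le\delta^2$. We use an asymmetric form of the dilution map of \cite{SDGWW21}. Let $\lambda_0=e^{D_{\max}(\rho_0\|\rho_1)}$ and $\lambda_1=e^{D_{\max}(\rho_1\|\rho_0)}$. Consider the channel that reads a bit and prepares
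\[
\frac{\lambda_1\rho_0-\rho_1}{\lambda_1-1}\quad\text{on input }0,\qquad
\frac{\lambda_0\rho_1-\rho_0}{\lambda_0-1}\quad\text{on input }1 .
\]
It produces $(\rho_0,\rho_1)$ from the binary pair with $\alpha=\frac{\lambda_0-1}{\lambda_0\lambda_1-1}$ and $\beta=\frac{\lambda_1-1}{\lambda_0\lambda_1-1}$. That pair has $x=\log\lambda_0$ and $y=\log\lambda_1$. By (L1) and the integral just computed, $\Phi\le\log\lambda_0\log\lambda_1=\delta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:sqrt} --- Square-root law}

\emph{Converse.} Let $\epsilon=\max\{\alpha,\beta\}$. If $\epsilon<\frac12$, both factors on the left of \eqref{eq:product} are at least $\log\frac1{2\epsilon}$. So in every case $2\epsilon\ge e^{-\delta\sqrt{nD}}$. The average error is at least $\epsilon\min\{p,1-p\}$.

\emph{Achievability for $D\ge C\log n$.} Fix a binary measurement whose outcome $1$ has probabilities $v<u$ under $\rho_0$ and $\rho_1$, with $0<v<u<1$. Counting the outcomes on a constant number $m$ of copies gives a bit with both errors at most $\frac1{10}$. This uses $m+1$ states and produces $N=\lfloor n/m\rfloor$ independent bits.

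Take an integer $w$ with $\log N\le w\le N/256$. Run $J=\lfloor\sqrt{N/w}\rfloor$ rounds of $\ell=\lfloor\sqrt{Nw}\rfloor$ bits, using a cumulative-sum counter \cite{Pag54} in each round. The counter starts at $0$, goes up on a $1$, and goes down on a $0$ unless it is at $0$. It stops if it reaches $w$. A round is \emph{passed} if this never happens, and the machine outputs $0$ if some round is passed. The total width is $(m+1)(w+2)$.

Under $\rho_0$, the unreflected walk started at a given time ever rises by $w$ with probability at most $9^{-w}$. Hence
\[
\alpha\le(\ell\,9^{-w})^J\le e^{-wJ}.
\]
Under $\rho_1$, passing requires the sum of the $\ell$ steps to be less than $w$. Since $0.9e^{-1}+0.1e<e^{-1/2}$, Markov's inequality gives
\[
\beta\le Je^{w-\ell/2}\le e^{2w-\ell/2}.
\]
Both bounds are at most $e^{-\sqrt{Nw}/3}$, because $\sqrt{Nw}\ge16w$. Now choose $w=\min\{\lfloor D/(m+1)\rfloor-2,\lfloor N/256\rfloor\}$.

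\emph{Achievability for $D=8$.} The AND, or the OR, of independent runs of a classical machine needs one extra absorbing state. Start with the single-copy measurement, which has width $2$. The OR of $\lceil ku^{-k}\rceil$ ANDs of $k$ outcomes has width $4$ and errors at most $2k(v/u)^k$ and $e^{-k}$. It thus reaches error $\epsilon$ with a number of copies polynomial in $1/\epsilon$.

Next, suppose that both errors of a machine are at most $\epsilon\le1/(e\ell)$. The OR of $\ell$ ANDs of $\ell$ runs has errors at most $\ell\epsilon^\ell$ and $(\ell\epsilon)^\ell$, and both are at most $e^{-\ell}$. Apply this with $\ell=\lceil\log n\rceil+1$ to reach error $1/(en)$ with width $6$ and $m'=(\log n)^{O(1)}$ copies. Apply it again with $\ell=\lfloor\sqrt{n/m'}\rfloor$. This gives $\SD_{n,8}\ge\sqrt n/(\log n)^{O(1)}$, which covers $8\le D\le C\log n$ after enlarging the power of $\log n$.\qed

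\subsection{Proof of Theorem~\ref{thm:supports} --- Arbitrary supports}

Measure the support projection of $\rho_0$ on each copy, and remember whether it has ever failed. This gives $(\alpha,\beta)=(0,Q_0^n)$. Exchanging the states gives $(Q_1^n,0)$, and the lower bound follows.

For the converse use the long list, for which $a=Q_1$, $b=Q_0$ and $N=D^2$. Put $\epsilon=\max\{\alpha/a^n,\beta/b^n\}$, and note that $h_{\rm out}(t)\le\alpha+t\beta$. After the substitution $t\mapsto ta^n/b^n$, the integrand in Lemma~\ref{lem:area} is at least
\[
\log^+\frac{t}{(1+t)^2\epsilon}\ge\Big(\log\frac1{4\epsilon}-|\log t|\Big)_+ .
\]
So $(\log^+\frac1{4\epsilon})^2\le nD^2\Phi$, and therefore $\max\{\alpha,\beta\}\ge\frac14e^{-n\xi_\partial-D\sqrt{n\Phi}}$. If the states commute, the short list has the same $a$ and $b$ by (L3), and we may take $N=D$.\qed

\section{SD-distillation with linear memory}\label{sec:lin}

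\subsection{Optimal asymptotic rate}

\begin{theorem}[Linear memory]\label{thm:linear}
For every source and every $\varepsilon>0$ there is an integer $K$ with $\liminf_nn^{-1}\SD_{n,Kn}\ge\xi-\varepsilon$. Consequently $n^{-1}\SD_{n,D_n}\to\xi$ whenever $D_n/n\to\infty$.
\end{theorem}

For commuting states, one adds rounded log-likelihood ratios on a counter. For non-commuting states, measuring fixed blocks and adding up the results falls short in general, because the regularized measured R\'enyi divergences lie below the Petz ones \cite{HM17}.

We instead assign ratios to vectors that only approximately resolve the identity. The discrepancy is absorbed by overlaps between the positions of the counter. Comparing eigenvalues pair by pair and then orthogonalizing is an idea that we take from Li \cite{Li16}.

\subsection{A resolution of the identity adapted to two operators}

Fix $s\in(0,1)$.

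\begin{lemma}\label{lem:frame}
Let $R_0,R_1>0$ act on $\mathbb C^N$, let $0<\eta\le\frac16$, and put $\theta=4Q_s(R_0,R_1)/\eta^2$. There are vectors $v_1,\dots,v_{2N}$, numbers $x_k>0$, and a Hermitian matrix $G$ with unit diagonal, such that
\begin{gather}
\sum_{k,l}G_{kl}\ket{v_k}\bra{v_l}=I,\qquad
|G_{kl}|\le2\eta\min\{x_k/x_l,\,x_l/x_k\}^{1/2}\quad(k\ne l),\label{eq:res}\\
\bra{v_k}R_0\ket{v_k}\le x_k^{1/s},\qquad\bra{v_k}R_1\ket{v_k}\le(\theta/x_k)^{1/(1-s)}.\label{eq:cheap}
\end{gather}
Each $x_k$ is an eigenvalue of $R_0^s$ or of $\theta R_1^{s-1}$.
\end{lemma}

\begin{proof}
Write $X=R_0^s=\sum_{i\le N}x_i\kb{e_i}$ and $Y=R_1^{1-s}=\sum_{j\le N}y_j\kb{f_j}$ with non-increasing eigenvalues. Call $(i,j)$ \emph{heavy} if $x_iy_j>\theta$. Let $\mathcal T$ be the Hilbert--Schmidt projection onto the span of the $\ket{e_i}\bra{f_j}$ with $(i,j)$ heavy.

For Hermitian $S$ with $\|S-I\|\le\frac12$, take $A,B$ as in Lemma~\ref{lem:tri} and put $\Gamma=\mathcal T(A^{-1}B^{-\dagger})$. Write $\Gamma_{ij}=\bra{e_i}\Gamma\ket{f_j}$. By \eqref{eq:tri} with $Z=I$,
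\begin{equation}\label{eq:gamma}
\sum_{i,j}x_iy_j|\Gamma_{ij}|^2\le4\Tr XY=\eta^2\theta .
\end{equation}
In particular $\|\Gamma\|_2\le\eta$. The continuous map $S\mapsto I-A\Gamma B^\dagger-B\Gamma^\dagger A^\dagger$ therefore takes values within $3\eta\le\frac12$ of $I$. By Brouwer's theorem it has a fixed point, at which
\begin{equation}\label{eq:fixed}
I=\tfrac12AA^\dagger+\tfrac12BB^\dagger+A\Gamma B^\dagger+B\Gamma^\dagger A^\dagger .
\end{equation}

We claim that the unitary $\Omega=A^{-1}B$ has no heavy entries. Multiplying \eqref{eq:fixed} by $A^{-1}$ on the left and $B^{-\dagger}$ on the right gives
\[
A^{-1}B^{-\dagger}=\Omega+\Gamma+\Omega\Gamma^\dagger\Omega .
\]
So $E=\mathcal T(\Omega)$ equals $-\mathcal T(\Omega\Gamma^\dagger\Omega)$, and $\|E\|_2\le\eta$. Put $\Omega'=\Omega-E$. Then $\mathcal T(\Omega'\Gamma^\dagger\Omega')=0$, because $x_{i'}y_j\le\theta$, $x_iy_j>\theta$ and $x_iy_{j'}\le\theta$ together force $x_{i'}y_{j'}<\theta$. Hence
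\[
\|E\|_2\le\|E\Gamma^\dagger\Omega\|_2+\|\Omega'\Gamma^\dagger E\|_2\le\eta(2+\eta)\|E\|_2,
\]
which gives $E=0$.

Set $v_i=Ae_i/\sqrt2$, $v_{N+j}=Bf_j/\sqrt2$, $x_{N+j}=\theta/y_j$ and $G_{i,N+j}=\overline{G_{N+j,i}}=2\Gamma_{ij}$. The other off-diagonal entries of $G$ are zero. Then \eqref{eq:res} follows from \eqref{eq:fixed} and \eqref{eq:gamma}, since $x_i>x_{N+j}$ whenever $\Gamma_{ij}\ne0$.

All the $v_k$ have norm at most one. Since $A$ is $X$-triangular, $v_i$ lies in the span of $e_i,\dots,e_N$. Since $A=B\Omega^\dagger$, $E=0$ and $B$ is $Y$-triangular, it also lies in the span of the $f_j$ with $y_j\le\theta/x_i$. This proves \eqref{eq:cheap} for $v_i$. The same argument with $B=A\Omega$ proves it for $v_{N+j}$.
\end{proof}

\subsection{A counter with non-orthogonal positions}

In the setting of Lemma~\ref{lem:frame}, define integers $h_k$ by $4^{h_k}\le x_k/\theta^s<4^{h_k+1}$, and let $H=\max_k|h_k|$. Then, for $k\ne l$,
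\begin{equation}\label{eq:levels}
\bra{v_k}R_0\ket{v_k}\le\theta\,4^{(h_k+1)/s},\quad
\bra{v_k}R_1\ket{v_k}\le\theta\,4^{-h_k/(1-s)},\quad
|G_{kl}|\le4\eta\,2^{-|h_k-h_l|}.
\end{equation}

\begin{proposition}\label{prop:counter}
Suppose that $128N(H+2)\eta\le1$, and let $\tau_0\le R_0$ and $\tau_1\le R_1$ be states. For every $J$ there is a machine of width $D_0=4J(H+2)+2$ on $J$ copies of $\tau_0$ or $\tau_1$ whose final states satisfy
\[
Q_s(\mu_0,\mu_1)\le6D_0^2\,(c_sN\theta)^J .
\]
The constant $c_s$ depends only on $s$.
\end{proposition}

\begin{proof}
Let $U\ket m=\ket{m+1}$ on $\ell^2(\mathbb Z)$, and define
\[
F_j=\tfrac14\,2^{-|j|}U^j,\qquad V=\sum_{j\ge0}F_j,\qquad
\cG=\begin{pmatrix}I&V\\V^\dagger&I\end{pmatrix}\quad\text{on }\cK=\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z).
\]
Then $\|\cG-I\|\le\frac12$. This will be the Gram matrix of the counter, which has two vectors at each position $m$. Let $W_0$ and $W_1$ multiply position $m$ by $4^{-m/s}$ and $4^{m/(1-s)}$, on $\ell^2(\mathbb Z)$ or on $\cK$. They are only applied to finitely supported vectors.

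Let $P_1,P_2:\cK\to\ell^2(\mathbb Z)$ be the coordinate maps. Consider the $4N$ maps from $\cK\otimes\mathbb C^N$ to $\ell^2(\mathbb Z)$ given by
\[
u_{1k}=U^{h_k-1}P_1\otimes\bra{v_k},\qquad u_{2k}=U^{h_k}P_2\otimes\bra{v_k}.
\]
In Steps 1 and 2 we construct operators $\kappa:\cK\otimes\mathbb C^N\to\cK$, each moving positions by at most $H+2$, such that
\begin{equation}\label{eq:kraus}
\sum_\kappa\kappa^\dagger\cG\kappa=\cG\otimes I,\qquad
\sum_\kappa\kappa^\dagger W_x\kappa\le c\sum_uu^\dagger W_xu\quad(x=0,1),
\end{equation}
where $c=2\cdot4^{\max\{1/s,\,1/(1-s)\}}$.

\emph{Step 1: elementary pieces.} Call $V$, $U^{-1}$ and the $F_j$ \emph{links}. Take two of the maps, $u$ and $u'$, a phase $z$ and a link $F$. We claim that
\begin{equation}\label{eq:piece}
u^\dagger u+u'^\dagger u'+z\,u^\dagger Fu'+\bar z\,u'^\dagger F^\dagger u
\end{equation}
has the form $\sum\kappa^\dagger\cG\kappa$ with $\sum\kappa^\dagger W_x\kappa\le c(u^\dagger W_xu+u'^\dagger W_xu')$. For $F=V$, for $F=U^{-1}$, and for $F=F_j$ with $j\ge0$, take respectively
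\[
\kappa=\begin{pmatrix}u\\zu'\end{pmatrix},\qquad
\kappa=\begin{pmatrix}u+zU^{-1}u'\\0\end{pmatrix},\qquad
\kappa_m=\begin{pmatrix}\kb{m+j}\,u\\z\,\kb m\,u'\end{pmatrix}\quad(m\in\mathbb Z).
\]
For $j<0$, exchange $u$ with $u'$ and $z$ with $\bar z$.

\emph{Step 2: assembling the pieces.} By \eqref{eq:res}, $\cG\otimes I=\sum_uu^\dagger u+Z+Z^\dagger$, where
\[
Z=\sum_{t=1,2}\sum_{k<l}G_{kl}\,u_{tk}^\dagger U^{h_k-h_l}u_{tl}
+\sum_{k,l}G_{kl}\,u_{1k}^\dagger U^{h_k-h_l-1}V\,u_{2l}.
\]
We expand the middle factors in links, and call the modulus of the coefficient of a term $u^\dagger Fu'$ its weight.

The terms with $k=l$ have total weight $\frac34$ for each $k$, because $U^{-1}V=\frac12V+\frac14U^{-1}$. A term of the first sum has weight at most $16\eta$, by \eqref{eq:levels}. For the remaining terms, use
\[
U^eV=2^eV-2^e\sum_{0\le j<e}F_j\quad(e\ge0),\qquad
U^eV=2^eV+\sum_{e\le j<0}2^{e+2|j|}F_j\quad(e<0).
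\]
In both cases there are $|e|+1$ links, with coefficients of modulus at most $2^{|e|}$. For $e=h_k-h_l-1$ we have $|G_{kl}|\le8\eta2^{-|e|}$, so such a term contributes weight at most $8\eta(2H+2)$.

The terms containing any given $u$ therefore have total weight at most $\frac34+32N(H+2)\eta\le1$. Add the pieces \eqref{eq:piece} with these weights. Then make up the missing multiple of each $u^\dagger u$ with a multiple of $\kappa=\binom u0$. This proves \eqref{eq:kraus}.

\emph{Step 3: the machine.} Let $\cK_j\subset\cK$ be spanned by the positions $|m|\le j(H+2)$, and let $\cG_j$ be the compression of $\cG$ to it. Thus $\dim\cK_J=D_0$. By \eqref{eq:kraus}, the operators
\[
\cG_j^{1/2}\,\kappa\,(\cG_{j-1}^{-1/2}\otimes I):\cK_{j-1}\otimes\mathbb C^N\to\cK_j
\]
are the Kraus operators of a channel. Only finitely many are non-zero.

Write the memory state under $\tau_x$ as $\cG_j^{1/2}\omega_x^{(j)}\cG_j^{1/2}$. Start with $\omega_x^{(0)}$ the projection onto position $0$ of the first summand. Then $\omega_x^{(j)}=\sum_\kappa\kappa(\omega_x^{(j-1)}\otimes\tau_x)\kappa^\dagger$. By \eqref{eq:levels}, for every $\omega\ge0$,
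\[
\Tr\big[u_{tk}^\dagger W_xu_{tk}\,(\omega\otimes\tau_x)\big]\le16^{1/s}\theta\,\Tr W_xP_t\omega P_t^\dagger .
\]
With $c_s=2c\cdot16^{1/s}$, the inequality in \eqref{eq:kraus} now gives $\Tr W_x\omega_x^{(J)}\le(c_sN\theta)^J$. Hence, on $\cK_J$,
\begin{equation}\label{eq:dom}
\mu_x\le(c_sN\theta)^J\,\cG_J^{1/2}W_x^{-1}\cG_J^{1/2}.
\end{equation}

\emph{Step 4: the final states.} On $\cK_J$, let $X$ and $Y$ multiply position $m$ by $4^m$ and $4^{-m}$. Thus $W_0^{-1}=X^{1/s}$ and $W_1^{-1}=Y^{1/(1-s)}$. Apply Lemma~\ref{lem:tri} to $\cG_J=AA^\dagger=BB^\dagger$. The operators $O_0=\cG_J^{1/2}A^{-\dagger}$ and $O_1=\cG_J^{1/2}B^{-\dagger}$ are unitary, and
\[
\cG_J^{1/2}X^{1/s}\cG_J^{1/2}=O_0A^\dagger X^{1/s}AO_0^\dagger\le\tfrac32\,O_0X^{1/s}O_0^\dagger .
\]
The same holds with $Y^{1/(1-s)}$, $B$ and $O_1$. The powers $s$ and $1-s$ are operator monotone, so \eqref{eq:dom} and \eqref{eq:tri} give
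\[
\frac{Q_s(\mu_0,\mu_1)}{(c_sN\theta)^J}\le\tfrac32\|X^{1/2}A^{-1}\cG_JB^{-\dagger}Y^{1/2}\|_2^2\le6\,\|X^{1/2}\cG_JY^{1/2}\|_2^2 .
\]
An entry of $\cG$ between positions $m$ and $m'$ has modulus at most $2^{-|m-m'|}$. So every entry of the last matrix has modulus at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear} --- Linear memory}

By Schur--Weyl duality, $\rho^{\otimes k}\cong\bigoplus_\lambda\pi_\lambda(\rho)\otimes I_\lambda$ for every state $\rho$, and the dimensions of the $\pi_\lambda$ add up to at most $(k+1)^{d(d+1)/2}$ \cite{Har05}. Discarding the identity factors compresses these states reversibly. As in \cite{BCZ13}, this can be done while the copies arrive: one step decompresses, appends the new copy and compresses again.

Fix a block length $L$. A buffer of dimension $(L+1)^{d(d+1)/2}$ thus turns each block into a state $\tau_x$ of dimension $N\le(L+1)^{d(d+1)/2}$. We have $Q_s(\tau_0,\tau_1)=Q^L$, where $Q=Q_s(\rho_0,\rho_1)$.

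Put $R_x=\tau_x+\zeta I$, where $\zeta^{\min\{s,1-s\}}=Q^L/(3N)$. Since $(\tau+\zeta I)^s\le\tau^s+\zeta^sI$,
\[
Q^L\le Q_s(R_0,R_1)\le2Q^L .
\]
Take $\eta=1/(NL^2)$. The logarithms of $\theta$ and of the eigenvalues of $R_0$ and $R_1$ are then $O(L)$. So $H=O(L)$, and Proposition~\ref{prop:counter} applies for all large $L$.

Feed it the $J=\lfloor n/L\rfloor$ compressed blocks. For fixed $L$, the counter and the buffer together have width $O(n)$. By \eqref{eq:aud}, the error probability is at most
\[
6D_0^2\,\big(8c_sN^3L^4Q^L\big)^{\lfloor n/L\rfloor}.
\]
Its exponent is $-\log Q-O(L^{-1}\log L)$. Since $Q_s$ is continuous on $[0,1]$, we can choose $s\in(0,1)$ and then $L$ to make this at least $\xi-\varepsilon$. The Chernoff theorem gives the matching upper bound.\qed

\section{Examples}\label{sec:examples}

\subsection{Streams of golden units}

The golden unit of \cite{SDGWW21} is a bit that is wrong with probability $q<\frac12$. It has $\delta=\log\frac{1-q}q$.

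For small $q$ it shows that the constant in \eqref{eq:product} is optimal. Take $J$ rounds of $\ell\ge w$ bits, and output $0$ if some round has fewer than $w$ ones. The width is $w+2$. As $q\to0$, the errors have orders $q^{wJ}$ and $q^{\ell-w+1}$. The ratio of the two sides of \eqref{eq:product} therefore tends to $\frac{w(\ell-w+1)}{\ell(w+2)}$, which is close to one when $\ell\gg w\gg1$.

For $q$ near $\frac12$, one qubit makes the dependence on $\delta$ tight as well. Put $b=1-2q=\tanh(\delta/2)$ and $m=\lceil7/b^2\rceil$. In the spirit of \cite{AD11}, start a real unit vector at angle $\pi/4$ and rotate it by $\pm\pi/(4mb)$ for each of $m$ bits. The final angle has mean $0$ or $\pi/2$ and variance below $\frac1{10}$, so measuring gives both errors below $\frac1{10}$. Use this in place of the $(m+1)$-state count in the proof of Theorem~\ref{thm:sqrt}. For $p=\frac12$, $\delta\le1$, large $n\delta^2$ and $C\log(n\delta^2)\le D\le n\delta^2$, we obtain $\SD_{n,D}=\Theta(\delta\sqrt{nD})$ with absolute constants.

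\subsection{A source for which width $O(\sqrt n)$ helps}

The long list has $D^2$ entries, and a quantum machine can exploit this.

\begin{proposition}\label{prop:example}
Let $\rho_x=\kb{\psi_x}\otimes\pi_x$, where $\pi_x$ is a bit that differs from $x$ with probability $q\in(0,8^{-4})$, and $\langle\psi_0|\psi_1\rangle=c\in(0,\sqrt q/4]$. Then $\xi_\partial=-2\log c$, and there is a sequence $D_n=O(\sqrt n)$ with
\[
\liminf_n\frac{\SD_{n,D_n}}n\ge\xi_\partial+\frac13\log\frac1{8q^{1/4}}>\xi_\partial .
\]
\end{proposition}

\begin{proof}
Both $Q_0$ and $Q_1$ equal $c^2$. The memory is spanned by two flag vectors and the ranges of two isometries $E_0,E_1$, which we call branches. The flags are orthogonal to each other and to the branches, while $\Gamma=E_0^\dagger E_1$ can be any contraction. Under $\rho_x$ the state is $E_xT_xE_x^\dagger$ plus a multiple of flag $x$. A flag, once raised, is kept. Initially the two branches are the same line, and $\Gamma=1$.

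Suppose that, for each value of the bit just read, we have operators with
\[
\sum_yK_y^\dagger K_y\le I,\qquad\sum_yL_y^\dagger L_y\le I,\qquad\sum_yK_y^\dagger\Gamma'L_y=c\,\Gamma .
\]
Send $E_0a\otimes\psi_0$ to $\sum_yE_0'K_ya\otimes\ket y+\ket{\text{flag }0}\otimes(I-\sum_yK_y^\dagger K_y)^{1/2}a$, and treat branch $1$ likewise. This preserves inner products, so it extends to an isometry. Discarding the second factor gives a channel with $T_0\mapsto\sum_yK_yT_0K_y^\dagger$ and $T_1\mapsto\sum_yL_yT_1L_y^\dagger$. For an operation that reads no copy, replace $c$ by $1$.

We use $J$ blocks of $3w$ copies. At the start of a block, branch $0$ is one-dimensional and branch $1$ holds an integer $m$, initially $0$. In the following description we omit the factor $c$ that $\Gamma$ gains with each copy.
\begin{enumerate}
\item For $2w$ steps, branch $0$ counts the number $k$ of ones, and each one multiplies branch $1$ by $q^{1/4}$. The entries of $\Gamma$ gain the factor $q^{-k/4}$.
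\item For $0\le k\le2w$, put $z=1$ if $k>w$ and $z=0$ otherwise. Apply $K_k=q^{((1+z)w-k)/4}\ket z\bra k$ and $L_k=(2w+1)^{-1/2}\ket z\otimes I$. Now $\Gamma$ is diagonal in $z$, and the factor becomes $(2w+1)^{1/2}q^{-(1+z)w/4}$.
\item For $w$ steps, in the sector $z=0$ only, a bit $x$ multiplies branch $x$ by $\sqrt q$. In that sector, $\Gamma$ gains $q^{-1/2}$ per step.
\item Apply $K_z=\bra z$ and $L_z=\bra z\otimes U^z$, so that branch $1$ adds $z$ to $m$.
\end{enumerate}
After $t$ copies, $\Gamma$ has at most $(t+1)^2\le4^t$ non-zero entries, each at most $(c\sqrt{2/q})^t$. It is therefore always a contraction. The width is $O(w+J)$.

In each block, $T_0$ is multiplied by at most
\[
(2q)^w\sum_{k\le w}\binom{2w}kq^{(w+k)/2}+\sum_{k>w}\binom{2w}kq^{w+k/2}\le8^wq^{3w/2}.
\]
In branch $1$, the value $z$ is chosen at random. Given $z=0$ or $z=1$, the weight is multiplied by at most $8^wq^{2w}$ or $8^wq^w$, respectively. At the end $T_1$ is diagonal, and
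\begin{gather*}
T_0\le8^{wJ}q^{3wJ/2},\qquad T_1(m)\le8^{wJ}q^{2w(J-m)+wm},\\
\Gamma(m)^2=c^{6wJ}(2w+1)^Jq^{-3w(J-m)/2-wm}.
\end{gather*}
By \eqref{eq:aud} with $s=\frac12$, the error probability is at most
\[
\sum_m\sqrt{T_0T_1(m)}\,\Gamma(m)^2\le(J+1)(2w+1)^Jc^{6wJ}(8q^{1/4})^{wJ}.
\]
Take $w=\lceil\sqrt n\rceil$ and $J=\lfloor n/(3w)\rfloor$.
\end{proof}

\section{Asymptotic transformation task}\label{sec:convert}

Let $(p,\sigma_0,\sigma_1)$ be a target with the same prior and with Chernoff divergence $\xi'\in(0,\infty)$. Let $\sigma^{(m)}$ be the classical-quantum state of its label and $m$ copies. Suppose that a machine of width $D$ reads $n$ copies of the source, and that a channel applied to its memory then produces a classical-quantum state $\omega$. For $\varepsilon>0$, let $m_\varepsilon(n,D)$ be the largest $m$ for which one can meet the scaled trace distance criterion of \cite{SDGWW21},
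\[
\tfrac12\|\omega-\sigma^{(m)}\|_1\le\varepsilon\,\pe(\sigma^{(m)}).
\]

\begin{corollary}\label{cor:convert}
For fixed $\varepsilon>0$ and any $D_n\ge8$,
\[
m_\varepsilon(n,D_n)=(1+o(1))\,\SD_{n,D_n}/\xi'.
\]
The conversion rate is therefore $\xi/\xi'$ if $D_n/n\to\infty$, and $\xi_\partial/\xi'$ if $D_n=o(\sqrt n)$. It is zero if $\rho_0,\rho_1$ have equal supports and $D_n=o(n)$.
\end{corollary}

\begin{proof}
Let $\epsilon_n=\frac12e^{-\SD_{n,D_n}}$, which tends to zero by Theorems~\ref{thm:sqrt} and~\ref{thm:supports}. A conversion followed by the optimal test for the target gives $\epsilon_n\le(1+\varepsilon)\pe(\sigma^{(m)})$. Conversely, guessing the label and preparing $m$ copies of the corresponding state gives trace distance at most $\epsilon_n$. So $\epsilon_n\le\varepsilon\,\pe(\sigma^{(m)})$ suffices. Now use $-\log\pe(\sigma^{(m)})=m\xi'+o(m)$.
\end{proof}

\section{Summary and open questions}

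We have shown that a source of finite Thompson metric cannot be distilled at a positive rate by a memory of dimension $o(n)$. The yield follows a square-root law instead. A memory of dimension $\omega(n)$ recovers the quantum Chernoff exponent for every source, and with it the reversible conversion rate.

Several cases are not settled here. We have not found the leading constant in the square-root law, the exact order when $D=o(\log n)$, or the exponent when $D/n$ tends to a positive constant. For non-commuting states with different supports, we have not determined the exponent in general between $D=\sqrt n$ and $D=n$; Proposition~\ref{prop:example} shows that it is not always $\xi_\partial$. For more than two states our converses apply to each pair, but we do not know whether dimension $\omega(n)$ always attains the multiple Chernoff exponent of \cite{Li16}.

\end{document}
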